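# A Short Proof of the Path Certificate for DC Networks with Generic Load Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regulated converters can destabilize a DC grid by acting as negative incremental resistances. Cavanagh, Vorobev and Turitsyn showed that, in a network of elements with positive Augmented Conductance, the Augmented Power Dissipation is positive definite if each load has a sufficiently conductive path of its own to a source or the ground. We prove this theorem, under the same hypotheses, by writing the dissipation as a sum of squares. One identity replaces the three lemmas and the convexity estimate of the original proof. For passive network elements and stable loads with rational admittances, we then deduce stability without the original homotopy, by applying the maximum modulus principle to a scalar function.

## I. Introduction

Most loads in a DC grid are connected through converters that regulate their output voltage. Within its control bandwidth such a converter behaves as a constant power load (CPL), and its negative incremental resistance can cancel the damping of the network [1].

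For one source and one load, the standard test is the Middlebrook criterion [2], which asks that the load admittance be smaller in magnitude than the source admittance. For networks of CPLs, Belk et al. [3] obtained stability conditions by summing voltage drops along paths and applying Jensen's inequality. Cavanagh, Vorobev and Turitsyn [4] treated generic loads by introducing the *Augmented Power Dissipation*. Their central result [4, Theorem 2], which we call the path certificate, makes this quadratic form positive by comparing each load with a single path.

Their proof has three preparatory lemmas: a bound for a load, a bound for a path obtained from Jensen's inequality, and a bound for the network. Essentially the same split-and-estimate argument is standard in the theory of graph preconditioners [5], and related criteria are known for Laplacians with negative weights [6]. Stability is then deduced by deforming the system into an unloaded one and following its poles. Later certificates of this type also rely on a homotopy [7], [8].

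The contribution of this manuscript is a shorter route through both steps. We subtract from each voltage drop the value it would have if its path were an isolated voltage divider. The dissipation then becomes a sum of squares, which proves the path certificate in full (Theorem 2). For passive rational elements and stable rational loads, we obtain stability by fixing the voltage profile and varying only the frequency, so that the grid reduces to one source and one load (Theorem 1).

Both devices are classical. The first is the completion of squares behind the Dirichlet and Thomson principles [9]. The second underlies Brune's energy argument [10] and the numerical range of a matrix polynomial [11]. Only their use in this proof is claimed as new. Section III contains the whole proof, and the later sections give applications and a comparison.

## II. Problem Formulation

We use the small-signal model of [4]. The network is a finite graph, possibly with parallel edges, whose edges $e\in\mathcal E$ are two-terminal elements with admittances $y_e(s)$. The ground and the constant voltage sources are *reference nodes*, where the voltage perturbation is zero. The complex perturbations at the other nodes, the *buses*, form a vector $v$. The drop across element $e$ is $\nabla_e v$.

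Every bus is assumed to be joined to a reference node through network elements. This is implicit in [4], and the certificate is false without it, because a constant voltage on an unloaded floating island dissipates nothing.

Load $k\in\mathcal L$ connects a bus, with voltage $v_k$, to the ground. Several loads may share a bus. A load is *admissible* if its admittance satisfies $|y_k(j\omega)|\le Y_k^{\max}(\omega)$. The nodal admittance matrix $Y(s)$ of the loaded network satisfies $v^\dagger Y(s)v=N(s)+M(s)$, where

$$
N(s)=\sum_{e\in\mathcal E}y_e(s)|\nabla_e v|^2,\qquad M(s)=\sum_{k\in\mathcal L}y_k(s)|v_k|^2. \tag{1}
$$

As in [7], the interconnection is *stable* if $Y(s)$ is nonsingular for $\operatorname{Re}s\ge0$. The path certificate concerns one frequency at a time and needs no further assumption. Statements about stability use the following one.

**Assumption A.** All $y_e$ and $y_k$ are rational, with no finite pole in $\operatorname{Re}s\ge0$. The network elements are passive: $\operatorname{Re}y_e(s)>0$ for $\operatorname{Re}s>0$.

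This covers the components considered in [4]: resistors, resistive-inductive lines, capacitors with or without series resistance, CPLs, and converters that are stable when fed by an ideal source.

## III. Augmented Dissipation and Stability Conditions

### A. Scalar Admittance Representation

**Definition 1** ([4]). Given a frequency $\omega$ and an angle $\phi$, the *Augmented Conductances* of an element and of a load are $G_e=\operatorname{Re}[\mathrm e^{j\phi}y_e(j\omega)]$ and $G_k=\operatorname{Re}[\mathrm e^{j\phi}y_k(j\omega)]$. The *Augmented Power Dissipation* is $W=W_{\mathcal N}+W_{\mathcal L}$, where

$$
W_{\mathcal N}=\sum_{e\in\mathcal E}G_e|\nabla_e v|^2,\qquad W_{\mathcal L}=\sum_{k\in\mathcal L}G_k|v_k|^2.
$$

The least favorable admissible value of $y_k(j\omega)$ is $-\mathrm e^{-j\phi}Y_k^{\max}$. Hence $W>0$ for all admissible values exactly when

$$
W_{\mathcal N}>P:=\sum_{k\in\mathcal L}Y_k^{\max}|v_k|^2. \tag{2}
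$$

The closed right half-plane, with $\infty$ included, is a closed disc on the Riemann sphere. We use the maximum modulus principle in the following form. A rational function with no pole in this disc attains its largest modulus there on the boundary, and attains it in the interior only if it is constant.

**Theorem 1.** *Let Assumption A hold and let the loads be admissible. Suppose that for every real $\omega$ and every $v\ne0$, inequality (2) holds for some $\phi$. Then the interconnection is stable.*

*Proof.* Fix $v\neq0$ in (1). On the imaginary axis,

$$
|N(j\omega)|\ge W_{\mathcal N}>P\ge|M(j\omega)|. \tag{3}
$$

To the right of the axis $\operatorname{Re}N>0$, since some drop is nonzero. So $T=M/N$ has no finite pole in $\operatorname{Re}s\ge0$. By (3), $|T|<1$ on the axis, and hence $|T(\infty)|\le1$. The maximum modulus principle gives $|T(s)|<1$ for all finite $s$ with $\operatorname{Re}s\ge0$. There $v^\dagger Y(s)v=N(s)(1+T(s))\ne0$, so $Y(s)v\neq0$. ∎

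### B. Network Decomposition and the Path Certificate

**Definition 2** ([4]). A *load path decomposition* assigns to each load $k$ a path $\Pi_k$ from its bus to a reference node. All elements of the paths have $G_e>0$, and no element is used twice, whether in one path or in two. The aggregate conductance $G_{\Pi_k}$ is given by

$$
\frac1{G_{\Pi_k}}=\sum_{e\in\Pi_k}\frac1{G_e}. \tag{4}
$$

As in [4], loads may share an element after it has been split into parallel parts, which does not change $W$. The angle and the decomposition may depend on $\omega$. We can now prove the central result.

**Theorem 2** (path certificate, [4, Theorem 2]). *Fix $\omega$ and $\phi$. Suppose that $G_e>0$ for every network element, and that there is a load path decomposition with $G_{\Pi_k}>Y_k^{\max}$ for every load. Then $W>0$ for every $v\ne0$ and all admissible values of the load admittances.*

*Proof.* Orient the elements of each path away from its load. Put $d_e=G_{\Pi_k}v_k/G_e$ for $e\in\Pi_k$, and $d_e=0$ off the paths. Along $\Pi_k$ the drops $\nabla_e v$ add up to $v_k$, and by (4) so do the $d_e$. Since $G_ed_e=G_{\Pi_k}v_k$ throughout the path,

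$$
\sum_{e\in\Pi_k}G_e\overline{d_e}\,\nabla_e v=\sum_{e\in\Pi_k}G_e|d_e|^2=G_{\Pi_k}|v_k|^2.
$$

Expanding the squares in the first sum below therefore gives

$$
W=\sum_{e\in\mathcal E}G_e|\nabla_e v-d_e|^2+\sum_{k\in\mathcal L}\left(G_{\Pi_k}+G_k\right)|v_k|^2. \tag{5}
$$

All coefficients are positive, because $|G_k|\le Y_k^{\max}<G_{\Pi_k}$. Thus $W\ge0$. If $W=0$, all load voltages vanish, hence all $d_e$, hence all drops, and so $v=0$. ∎

If the hypotheses of Theorem 2 hold at every frequency, so does (2) for every $v\neq0$. Under Assumption A, Theorem 1 then gives stability.

**Remark 1.** Identity (5) does not depend on the signs of the conductances off the paths. The same proof therefore allows $G_e=0$ there, provided the elements with $G_e>0$ still join every bus to a reference node. This case occurs in the examples of [4], since an ideal capacitor has $G_e=0$ at $\phi=0$.

## IV. Stability Certificates

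### A. Guidelines for Practical Networks

Two practical rules accompany the certificate in [4], and the scalar argument yields both. The first is that no paths are needed above the crossover frequency, where the loads become passive. It is a mixed gain and passivity condition of the kind studied in [12].

**Theorem 3.** *Let Assumption A hold, and let the load admittances be admissible and finite at $s=\infty$. Suppose that for every real $\omega$ and every $v\ne0$, either (2) holds for some $\phi$, or the actual loads give $W>0$ at $\phi=0$. Then the interconnection is stable.*

*Proof.* Fix $v\ne0$ and put $f=N+M$. We must show that $f$ has no finite zero in $\operatorname{Re}s\ge0$. In this half-plane $\operatorname{Re}N\ge0$, so an equality $f=-t$ with $t\ge0$ implies

$$
|M|^2=|N+t|^2\ge|N|^2+t^2. \tag{6}
$$

At each point of the imaginary axis, either $|M|<|N|$ by (3), or $\operatorname{Re}f>0$. Hence $f(j\omega)\notin(-\infty,0]$. If $f(\infty)$ is finite, one of these two inequalities holds non-strictly at $\infty$, so by (6) $f(\infty)$ is not negative.

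Suppose that $f$ vanishes at a point with $\operatorname{Re}s>0$. Then $f$ is nonconstant, so it maps open sets to open sets and takes negative real values. The closed half-plane with $\infty$ is compact, $M$ is bounded on it, and $\operatorname{Re}f\ge-\max|M|$ wherever $f$ is finite. So $f$ attains a least real value there, and this value is negative. It is not attained on the axis or at $\infty$. It is therefore attained in the interior, which contradicts openness. ∎

The second alternative holds whenever all loads have $\operatorname{Re}y_k(j\omega)\ge0$ and the elements with $\operatorname{Re}y_e(j\omega)>0$ join every bus to a reference node.

The second rule sizes the capacitors [4, (20)]. It is derived there by switching from inductive to capacitive paths as the frequency rises. With one angle per frequency, that derivation needs a switching frequency common to all loads. Theorem 1 lets the angle depend on $v$, so the rule can be checked for each load separately.

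**Theorem 4.** *Let the network consist of ideal capacitors and of lines $y_e=1/(r_e+sL_e)$ with $r_e>0$ and $0\le L_e\le\tau r_e$, where $\tau>0$. Suppose the lines join every bus to a source. Let each load satisfy Assumption A and be admissible with a constant bound $Y_k^{\max}>0$. Suppose load $k$ has its own capacitor $C_k$ from its bus to the ground, and a path of lines of total resistance $R_k$ to a source, these paths being edge-disjoint. If*

$$
R_kY_k^{\max}+\left(\tau Y_k^{\max}/C_k\right)^2<1\quad\text{for every }k, \tag{7}
$$

*then the interconnection is stable.*

*Proof.* We verify (2). Fix $v\neq0$ and, by conjugate symmetry, take $\omega\ge0$. Put

$$
A=\sum_{\text{lines}}\frac{|\nabla_e v|^2}{r_e}>0,\qquad B=\sum_kC_k|v_k|^2,\qquad c=\frac1{1+\omega^2\tau^2}.
$$

The angle $\phi=0$ gives $W_{\mathcal N}\ge cA$, which settles the case $P=0$. The choice $\mathrm e^{j\phi}=\sqrt c\,(\omega\tau-j)$ gives $G_e\ge0$ on every line and $G_e=\sqrt c\,\omega C$ on a capacitor $C$. It therefore gives $W_{\mathcal N}\ge\sqrt{1-c}\,B/\tau$.

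For $P>0$, the weights $p_k=Y_k^{\max}|v_k|^2/P$ add up to one. Identity (5) at $\omega=\phi=0$ gives $A/P\ge\sum_kp_k/(R_kY_k^{\max})$, while $B/P=\sum_kp_kC_k/Y_k^{\max}$. By convexity of $1/x$ and $1/x^2$,

$$
\frac PA+\left(\frac{\tau P}{B}\right)^2\le\sum_kp_k\left[R_kY_k^{\max}+\left(\frac{\tau Y_k^{\max}}{C_k}\right)^2\right]<1.
$$

Hence $c>P/A$ or $1-c>(\tau P/B)^2$, and one of the two angles gives (2). ∎

### B. Relationship to Earlier Proofs and the Middlebrook Criterion

The original proof of Theorem 2 is already short, and ours shares with it the summation of drops along a path. The difference is that (5) is an equality, checked by expanding a square, with no intermediate bounds and no quoted inequality. It also keeps the terms that give strictness. The final bound in [4] is $\sum_k(G_{\Pi_k}-Y_k^{\max})|v_k|^2$, which is zero for a nonzero signal that vanishes at all load buses. The first sum in (5) covers these signals.

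Little further reduction can be expected in this step. Take a network consisting of one path with arbitrary drops $x_e$, and let $Y_k^{\max}$ increase to $G_{\Pi_k}$. Theorem 2 then yields

$$
\Big|\sum_e x_e\Big|^2\le\Big(\sum_e G_e^{-1}\Big)\Big(\sum_e G_e|x_e|^2\Big),
$$

which is the Cauchy–Schwarz inequality. Any self-contained proof thus proves that inequality as well. Ours obtains the whole theorem from the one completion of a square normally used for this special case.

In the passage to stability the method itself changes. A complete homotopy argument needs stability of the starting system, continuous dependence of the poles on the parameter, and a check that no pole enters the right half-plane through infinity. Theorem 1 has none of these steps. Its function $T=M/N$ is the minor loop gain of a source of admittance $N$ feeding a load of admittance $M$, and (3) is the Middlebrook criterion for this pair. The related step of extending a frequency-independent conductance bound from the axis to the half-plane appears in [13]. We do not treat the general multiplier $D$ allowed in [4, Theorem 1], since the path certificate uses only $D=\mathrm e^{j\phi}$.

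## V. Numerical Example

The four-bus system of [4] has sources at nodes 1 and 4. Its lines 12, 23 and 34 have resistances $0.1$, $0.2$ and $0.05\ \Omega$. At $\omega=\phi=0$,

$$
W_{\mathcal N}=10|v_2|^2+5|v_2-v_3|^2+20|v_3|^2.
$$

Loads I and III are at bus 2 and load II is at bus 3. Give line 12 to load I and split line 34 into two equal parallel parts. Load II takes one part, and load III takes line 23 followed by the other. Identity (5) becomes

$$
W=15\left|v_3-\tfrac13v_2\right|^2+(10+G_{\rm I})|v_2|^2+(10+G_{\rm II})|v_3|^2+\left(\tfrac{10}3+G_{\rm III}\right)|v_2|^2.
$$

The first term is the dissipation that the certificate leaves unused.

With only loads I and II present, the data of [4] are $Y^{\max}\approx0.1016$ S, $\tau=1$ ms, and capacitances of $408.5$ and $713.1\ \mu$F. Using lines 12 and 34 as the paths, the left side of (7) is about $0.072$ and $0.025$. Theorem 4 certifies stability for all admissible loads satisfying Assumption A, without a frequency sweep.

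## VI. Conclusion

The path certificate of [4] follows from the single identity (5), which also gives its exact remainder. For passive rational elements and stable rational loads, stability follows by applying the Middlebrook criterion to each fixed voltage profile. All results concern the linearized system and say nothing about large disturbances.
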